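# A Storage Lower Bound for Conjugate Direction Samplers of Normal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate direction (CD) sampler of Fox (2008) turns $n$ products with an $n\times n$ precision matrix $A$ into a draw from $N(0,A^{-1})$ while keeping only a few vectors, provided that arithmetic is exact and the eigenvalues are distinct. In floating point its directions lose conjugacy. I show that, in the worst case, no change of recurrence, number format or compact preconditioner prevents this.

Consider any randomized algorithm that sees $A$ through exact products, spends a product on each direction, and carries $S\ge n$ bits from one product to the next. The initial bits may depend arbitrarily on $A$. To generate directions that reproduce $A^{-1}$ within a constant factor, for every $A$ with spectrum in $[1,\kappa]$, it needs $\Omega(n\min\{\sqrt\kappa,\,n/\sqrt S\})$ products. This order is attained when $S$ lies between a constant multiple of $n\log(n\kappa)$ and $n^2/\kappa$. For every fixed $\kappa>1$, obtaining sufficiently accurate conjugate directions from $n$ products takes $\Omega(n^2)$ bits. A weaker bound, in total variation, holds for Gibbs and over-relaxed updates along directions chosen independently of the sampling noise.

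The proofs rest on an exact law: for an inverse Wishart precision matrix, the variance captured by $k$ adaptively chosen, linearly independent directions has the same chi-squared distribution whatever the rule of choice. The hard matrices are dense. The bounds concern samplers that proceed direction by direction, not all Gaussian samplers.

# Chapter 1. Introduction

In many large Gaussian models it is feasible to multiply a vector by the precision matrix $A$, but not to store a factor of it. Fox (2008) observed that the usual Cholesky and eigenvector samplers all add independent normal multiples of $n$ mutually $A$-conjugate vectors. He then showed that the conjugate gradient (CG) recurrence supplies such vectors one at a time. The resulting CD sampler uses one product per direction and discards each direction soon after using it. Parker and Fox (2012) developed a closely related CG sampler.

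In double precision, Fox found that the CD sampler stopped working on his test problem beyond about $n=10^5$. He traced its failures to ill-conditioning and repeated eigenvalues, and proposed a random bidiagonal preconditioner to spread the spectrum. He left the best choice of preconditioner open, and anticipated modifications that would be efficient at any problem size.

This article bounds what such modifications can achieve, by counting storage in bits. Suppose the spectrum of $A$ lies in $[1,\kappa]$, and that $S\ge n$ bits are kept between exact products. Throughout, write

$$M=\min\left\{\sqrt\kappa,\ \frac{n}{\sqrt S}\right\},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad K=\frac1{1-\rho^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.$$

We prove the following worst-case statements in the model of Section 2.1.

- Directions that reproduce the covariance within a constant factor cost $\Omega(nM)$ products (Theorem 3.2.1). For $S\le n^2/\kappa$, this is the cost of computing every direction from scratch (Corollary 4.2.1).
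- For fixed $\kappa>1$ and $S=o(n^2)$, reproducing the covariance within a factor $1+o(1)$ costs at least $(K-o(1))n$ products (Theorem 3.2.2). Since $K>1$, termination in $n$ steps fails even on well-conditioned matrices with distinct eigenvalues.
- If every product is spent on a new direction, conjugacy is lost within $O(\sqrt S+n/\sqrt\kappa)$ steps, whenever that many steps fit in dimension $n$ (Theorem 3.3.1).
- Gibbs or over-relaxed updates, started at zero and using directions independent of the sampling noise, need $\Omega(n\sqrt M)$ steps to approach the target. No conjugacy is assumed here (Theorem 3.4.1).

Loss of orthogonality in the Lanczos and CG recurrences was explained by Paige (1980) and Greenbaum (1989), and remains under study (Sinha, 2026). That work concerns particular recurrences. So does Problem 2.17 of Amsel et al. (2026), which asks what precision CG needs to reach a given backward error in $n$ steps. Our bounds apply to all ways of choosing directions, but they concern conjugacy and do not settle that problem.

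Lower bounds for general matrix-vector algorithms are known for linear systems (Braverman et al., 2020; Dereziński et al., 2026) and for Gaussian sampling (Chewi et al., 2023; Zhou and Suzuki, 2026). They allow unlimited storage, and so cannot exceed $n$. Tradeoffs between storage and queries are known for nonsmooth convex optimization (Marsden et al., 2022; Blanchard et al., 2023; Menart et al., 2026), where the hard objectives are not quadratic. For generating conjugate directions I know of no earlier bound above the trivial value $n$.

Several ingredients are borrowed. The storage model follows Woodworth and Srebro (2019). Cutting a computation into windows and enumerating the memory states at the start of each is the method of Borodin and Cook (1982). Braverman et al. (2020) showed that a Wishart matrix retains a Wishart remainder after adaptive products, and Dorn et al. (2026) derived trace identities for Wishart matrices under adaptive measurements. We instead give the *covariance* a Wishart law. The resulting chi-squared identity (Proposition 2.3.1) is classical for a fixed subspace. What we need, and prove, is that it survives adaptive choice.

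## 1.1 Standard facts about Gaussian matrices

Let $G$ be an $N\times n$ matrix of independent standard normals, where $N=n+m$ and $m\ge0$. Put $W=G^{\mathrm T}G$. We use the following published results.

- **(F1)** The matrix $W$ is almost surely symmetric positive definite (SPD) with distinct eigenvalues. Its inverse has law $\mathrm{IW}_n(N,I)$, where $\mathrm{IW}_n(N,\Psi)$ is the law on SPD matrices with density proportional to
$$\det(A)^{-(N+n+1)/2}\exp\{-\tfrac12\operatorname{tr}(\Psi A^{-1})\}$$
(Anderson, 2003, Sec. 7.7).
- **(F2)** For $t>0$, each of the events $s_{\max}(G)>\sqrt N+\sqrt n+t$ and $s_{\min}(G)<\sqrt N-\sqrt n-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Thm. II.13).
- **(F3)** For $m\ge4$ and $t\ge1$, the event $s_{\min}(G)\le (m+1)/(et\sqrt N)$ has probability at most $t^{-(m+1)}$ (Halko et al., 2011, Prop. 10.4).
- **(F4)** If $X\sim\chi^2_\nu$ and $x>0$, then $\Pr(X\le\nu-2\sqrt{\nu x})\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). This applies to $\operatorname{tr}W\sim\chi^2_{nN}$.

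We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\mathcal A_\kappa=\{A:I\preceq A\preceq\kappa I\}$. We always assume $\kappa>1$, $n\ge16$ and $S\ge n$, and put $\varepsilon_n=4(2/e)^n$.

# Chapter 2. Variance Captured by Adaptive Directions

## 2.1 Direction generators (and distortion)

**Definition 2.1.1** A *generator* with $T$ steps and $S$ bits has a random seed $\xi$, independent of $A$, and states $s_0,\dots,s_T\in\{0,1\}^S$. The initial state is any function $s_0=g_0(A,\xi)$. Step $t$ is

$$p_t=f_t(s_{t-1},\xi)\in\mathbb R^n,\qquad q_t=Ap_t,\qquad s_t=g_t(s_{t-1},q_t,\xi).$$

The maps $f_t$ and $g_t$ are arbitrary Borel maps, defined on all inputs. The vectors $p_t$ are the *directions*.

**Remark 2.1.1** Only the information carried between products is charged. Computation within a step is exact and unlimited, and the seed may be reread. A preconditioner drawn independently of $A$ is therefore free. A preconditioner computed from complete knowledge of $A$ costs only the bits that hold it.

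**Example 2.1.1 (The CD sampler)** Run Fox's algorithm on $U^{\mathrm T}AU$, with $U$ bidiagonal and all stored numbers held in $b$-bit words. Put the normal deviates in the seed, and let each product with $A$ be formed exactly and then rounded. This is a generator with $T=n$ and $S=O(nb)$. Its directions are the search directions multiplied by $U$. Restarts, deflation and reorthogonalization also fit the definition, with whatever they retain counted in $S$.

**Definition 2.1.2** Given real *weights* $c_1,\dots,c_T$, put $C=\sum_t c_t^2p_tp_t^{\mathrm T}$. The *distortion* $\Delta$ is the condition number of $A^{1/2}CA^{1/2}$, with $\Delta=\infty$ if $C$ is singular.

For fixed directions and weights, $C$ is the covariance of $\sum_t c_tz_tp_t$, where the $z_t$ are independent standard normals. A complete conjugate set with $c_t=(p_t^{\mathrm T}Ap_t)^{-1/2}$ has $\Delta=1$. Products used only for intermediate work may be given weight zero.

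**Remark 2.1.2** Bounded distortion is a weak requirement. If the total variation distance from $N(0,C)$ to $N(0,A^{-1})$ is bounded away from one, then comparing one-dimensional marginals shows that $\Delta$ is bounded. Our lower bounds hold simultaneously for all weights, even weights chosen with knowledge of $A$.

## 2.2 Captured variance

**Definition 2.2.1** For a subspace $V$ with basis matrix $P$, put

$$C_V=P(P^{\mathrm T}AP)^{-1}P^{\mathrm T},\qquad \Pi_V=A^{1/2}C_VA^{1/2}.$$

The *variance captured* by $V$ is $\operatorname{tr}C_V=\operatorname{tr}(\Pi_VA^{-1})$.

The matrix $C_V$ is the covariance of the target conditioned to lie in $V$. The matrix $\Pi_V$ is the orthogonal projector onto $A^{1/2}V$, and does not change when $A$ is rescaled. Captured variance adds over mutually conjugate subspaces. The next lemma is a robust form of this fact.

**Lemma 2.2.1** Suppose each $p_t$ lies in one of the subspaces $V_1,\dots,V_J$. If $\alpha\Pi_V\preceq A^{1/2}CA^{1/2}\preceq\beta I$ for some subspace $V$, then

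$$\alpha\operatorname{tr}(\Pi_VA^{-1})\le\beta\sum_{j=1}^J\operatorname{tr}(\Pi_{V_j}A^{-1}).$$

**Proof.** Assign each $p_t$ to one subspace containing it, and split $A^{1/2}CA^{1/2}=\sum_jB_j$ accordingly. Each $B_j$ satisfies $0\preceq B_j\preceq\beta I$ and has range in $A^{1/2}V_j$. Hence $B_j\preceq\beta\Pi_{V_j}$, and so $\alpha\Pi_V\preceq\beta\sum_j\Pi_{V_j}$. Take the trace against $A^{-1}$. ∎

## 2.3 Distribution of the captured variance

Call $v_1,\dots,v_k$ an *adaptive basis* if $v_1$ is fixed, each later $v_j$ is a Borel function of $Av_1,\dots,Av_{j-1}$, and the vectors are always linearly independent. No storage limit is imposed here.

**Proposition 2.3.1** Let $A\sim\mathrm{IW}_n(N,\Psi)$, with $N\ge n$ and $\Psi$ SPD. If $V$ is the span of an adaptive basis of $k\le n$ vectors, then

$$\operatorname{tr}(\Psi C_V)\sim\chi^2_{k(N-n+k)}.$$

**Proof.** We use induction on $k$, simultaneously for all $n$, $N$ and $\Psi$. For $k=0$ both sides are zero.

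Choose a fixed invertible $Y$ with $Y^{\mathrm T}\Psi Y=I$ and $Ye_1$ parallel to $v_1$. Replace $A$ by $Y^{\mathrm T}AY$ and each $v_j$ by $Y^{-1}v_j$. The new matrix has law $\mathrm{IW}_n(N,I)$, the new vectors form an adaptive basis for it, and the statistic is unchanged. After rescaling $v_1$ we may therefore assume $\Psi=I$ and $v_1=e_1$.

Write

$$A=\begin{pmatrix}a&al^{\mathrm T}\\ al&A_1+all^{\mathrm T}\end{pmatrix},\qquad Z=\begin{pmatrix}-l^{\mathrm T}\\ I_{n-1}\end{pmatrix},$$

where $l$ and $A_1$ are absent if $n=1$. Direct calculation gives

$$AZ=\begin{pmatrix}0\\A_1\end{pmatrix},\qquad \det A=a\det A_1,\qquad A^{-1}=\frac{e_1e_1^{\mathrm T}}a+ZA_1^{-1}Z^{\mathrm T}.\tag{2.1}$$

The map $(a,l,A_1)\mapsto A$ has Jacobian $a^{n-1}$. Its domain is the product of $\{a>0\}$, $\mathbb R^{n-1}$ and the SPD cone. The density of $(a,l,A_1)$ is thus proportional to

$$a^{-(N-n+1)/2-1}e^{-1/(2a)}\cdot\det(A_1)^{-(N+n+1)/2}\exp\{-\tfrac12\operatorname{tr}(Z^{\mathrm T}ZA_1^{-1})\}.$$

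The second factor does not involve $a$, so $1/a\sim\chi^2_{N-n+1}$. The first product determines $(a,l)$, and conditionally on this pair

$$A_1\sim\mathrm{IW}_{n-1}(N+1,Z^{\mathrm T}Z).$$

Fix $(a,l)$. Each later vector has a unique expansion $v_j=b_je_1+Zu_j$. By (2.1),

$$Av_j=b_jAe_1+\begin{pmatrix}0\\A_1u_j\end{pmatrix}.$$

Hence $u_2,\dots,u_k$ is an adaptive basis for $A_1$. Let $C'$ be the matrix of Definition 2.2.1 for its span, formed with $A_1$. The vector $e_1$ is $A$-conjugate to the range of $Z$, and $Z^{\mathrm T}AZ=A_1$. Therefore

$$C_V=\frac{e_1e_1^{\mathrm T}}a+ZC'Z^{\mathrm T},\qquad \operatorname{tr}C_V=\frac1a+\operatorname{tr}(Z^{\mathrm T}ZC').$$

By induction, the last term is conditionally chi-squared with $(k-1)(N-n+k+1)$ degrees of freedom. This law does not depend on $(a,l)$, so the two terms are independent. Their degrees of freedom sum to $k(N-n+k)$. ∎

**Remark 2.3.1** Take $\Psi=I$ and $m=N-n$. The total variance is about $nN$. A run of $k$ independent directions captures about $k(m+k)$, whether they are coordinate vectors or CG directions. The $j$th direction adds $m+2j-1$ on average, so late directions are worth much more than early ones. We now show that a generator with few bits cannot keep this advantage.

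## 2.4 Windows

For $S\le n^2$ and an integer $m\ge0$, put

$$k=\lceil\sqrt S\,\rceil,\qquad \mu=m+2\sqrt{mk}+5k,\qquad \nu_j=j(m+j).$$

Divide the steps into $J=\lceil T/k\rceil$ consecutive *windows* of length $k$, the last possibly shorter.

**Proposition 2.4.1** Let $W$ be as in Section 1.1. Let $L>0$, and let $\mathcal G$ be a Borel set with $\Pr(W\in\mathcal G)\ge\frac12$. For every generator there is a matrix $W\in\mathcal G$ with distinct eigenvalues such that, on input $A=LW^{-1}$, both of the following hold with probability at least $1-\varepsilon_n$ over the seed.

(a) There are $k$-dimensional subspaces $V_1,\dots,V_J$, with $V_j$ containing the directions of window $j$, such that

$$\sum_j\operatorname{tr}(\Pi_{V_j}W)\le(T+k)\mu.$$

(b) If $p_1,\dots,p_T$ are linearly independent and have span $V$, then

$$\operatorname{tr}(\Pi_VW)\ge\nu_T-2\sqrt{\nu_TS}.$$

**Proof.** The factor $L$ can be absorbed into the generator's maps, so take $L=1$. First fix the seed and let $W$ be random.

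For each window $j$ and each string $s\in\{0,1\}^S$, run that window with its starting state forced to be $s$. Complete a short window with zero directions. Construct an adaptive basis as follows. Keep a direction if it lies outside the span of the basis so far, and otherwise substitute the first coordinate vector outside that span. The product with a discarded direction is determined by earlier products, so the run can still be followed.

This gives a $k$-dimensional space $V_{j,s}$ containing the directions of the forced run. By Proposition 2.3.1,

$$X_{j,s}=\operatorname{tr}(\Pi_{V_{j,s}}W)\sim\chi^2_\nu,\qquad \nu=\nu_k.$$

Let $V_j$ and $X_j$ correspond to the state in which the actual run enters window $j$, and put $\bar X=J^{-1}\sum_jX_j$. However that state depends on $A$, convexity gives, for $0<\lambda<\frac12$,

$$\mathbb Ee^{\lambda\bar X}\le\frac1J\sum_j\sum_s\mathbb Ee^{\lambda X_{j,s}}=2^S(1-2\lambda)^{-\nu/2}.$$

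Set $v=\sqrt{S/\nu}$, $u=2v+2v^2$ and $\lambda=u/(2+2u)$. Since $1+u\le e^{2v}$, Markov's inequality yields

$$\Pr\{\bar X>\nu(1+u)\}\le2^S(1+u)^{\nu/2}e^{-\nu u/2}\le(2/e)^S.$$

Because $S\le k^2$,

$$\nu(1+u)=\nu+2\sqrt{\nu S}+2S\le k\left(m+3k+2\sqrt{k(m+k)}\right)\le k\mu.$$

Also $Jk\le T+k$. So (a) fails with probability at most $(2/e)^S$.

Statement (b) is vacuous unless $T\le n$. In that case apply the same construction to the whole run, once for each initial state. Each resulting statistic is $\chi^2_{\nu_T}$, and no substitution occurs when the directions are independent. By (F4) and a union bound, (b) fails with probability at most $(2/e)^S$.

Now average over the seed. The joint failure probability is at most $2(2/e)^S\le\varepsilon_n/2$. If the conditional failure probability exceeded $\varepsilon_n$ for every $W\in\mathcal G$ with distinct eigenvalues, the joint probability would exceed $\varepsilon_n/2$. ∎

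# Chapter 3. Lower Bounds and Preconditioning

## 3.1 Two families of precision matrices

We apply Proposition 2.4.1 with two choices of parameters. In each, $LW^{-1}\in\mathcal A_\kappa$ for all $W\in\mathcal G$.

**Example 3.1.1 (Large $M$)** Suppose $M\ge37$, and take $m=\max\{k,\lceil36n/\sqrt\kappa\,\rceil\}$. Since $n/M\ge\sqrt S\ge4$,

$$4\le k\le\frac{2n}M,\qquad k\le m\le\frac{37n}M\le n,\qquad \mu\le8m\le\frac{296n}M.\tag{3.1}$$

Let $L=9N$, and let $\mathcal G$ be the set on which

$$\frac{m^2}{36N}I\preceq W\preceq9NI,\qquad\operatorname{tr}W\ge\frac{nN}2.$$

Apply (F3) with $t=2$, (F2) with $t=\sqrt N$, and (F4) with $x=nN/16$. The complement of $\mathcal G$ has probability at most $2^{-5}+e^{-N/2}+e^{-nN/16}<\frac12$. On $\mathcal G$ the eigenvalues of $LW^{-1}$ lie between $1$ and $(18N/m)^2\le(36n/m)^2\le\kappa$.

**Example 3.1.2 (Fixed $\kappa$)** Fix $\kappa$ and $0<\gamma<\rho^2$. Let $n\to\infty$ along any sequence, with $S=o(n^2)$. Take

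$$N=\lceil n/\gamma\rceil,\qquad h_\pm=\left(1\pm(\sqrt\gamma+n^{-1/4})\right)^2,\qquad L=Nh_+.$$

Let $\mathcal G$ be the set on which

$$h_-I\preceq W/N\preceq h_+I,\qquad\operatorname{tr}W\ge(1-n^{-1/4})nN.$$

Its probability tends to one by (F2) and (F4). Since $(1+\rho)/(1-\rho)=\sqrt\kappa$, we have $h_+/h_-\le\kappa$ for large $n$. Finally,

$$k=o(n),\qquad\mu/N\to1-\gamma.\tag{3.2}$$

## 3.2 The number of products

Finite distortion requires $T\ge n$. When Proposition 2.4.1(a) holds, Lemma 2.2.1 with $V=\mathbb R^n$ also gives, for every choice of weights,

$$\Delta\,(T+k)\,\mu\ge\operatorname{tr}W.\tag{3.3}$$

**Theorem 3.2.1** For every generator with $T$ steps and $S$ bits there is an $A\in\mathcal A_\kappa$, with distinct eigenvalues, such that with probability at least $1-\varepsilon_n$ every choice of weights satisfies

$$\Delta\,T\ \ge\ \frac n{1200}\min\left\{\sqrt\kappa,\ \frac n{\sqrt S}\right\}.$$

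**Proof.** We need only consider finite $\Delta$, so $T\ge n$. This settles the case $M<37$. Otherwise use Example 3.1.1. Then $T+k\le2T$ and $\operatorname{tr}W\ge n^2/2$. Equations (3.1) and (3.3) give $\Delta T\ge n^2/(4\mu)\ge nM/1184$. ∎

**Theorem 3.2.2** Fix $\kappa>1$ and $K'<K$, and take a sequence of generators with $n\to\infty$ and $S=o(n^2)$. For all large $n$ there is an $A\in\mathcal A_\kappa$, with distinct eigenvalues, such that with probability at least $1-\varepsilon_n$ every choice of weights satisfies $\Delta T\ge K'n$.

**Proof.** Choose $\gamma<\rho^2$ with $1/(1-\gamma)>K'$, and use Example 3.1.2. For $T\ge n$ we have $T+k=(1+o(1))T$. Equations (3.2) and (3.3) give $\Delta T\ge(1-o(1))\,n/(1-\gamma)$. ∎

**Corollary 3.2.1** Fix $\kappa>1$ and $1\le\Delta_0<K$. There is a $c>0$ such that the following holds for all large $n$. Any $n$-step generator that attains distortion at most $\Delta_0$, with probability at least $\frac12$ on every $A\in\mathcal A_\kappa$, has $S\ge cn^2$.

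**Proof.** Otherwise there is a sequence of such generators with $S=o(n^2)$. This contradicts Theorem 3.2.2 with $\Delta_0<K'<K$. ∎

**Remark 3.2.1** A CD sampler that keeps a fixed number of vectors therefore needs $\Omega(n)$ bits *per entry* to meet this guarantee. The conclusion is unchanged by any preconditioner that is independent of $A$ or is held in $o(n^2)$ bits. Yet the hard matrices have distinct eigenvalues, so with exact real storage and a Gaussian starting residual the CD sampler almost surely attains $\Delta=1$ on them in $n$ steps.

## 3.3 How soon conjugacy is lost

Proposition 2.3.1 bounds captured variance from below as well as from above. This detects loss of conjugacy before the directions span the whole space.

**Theorem 3.3.1** For every generator with $T\le n$ steps and $S$ bits there is an $A\in\mathcal A_\kappa$ for which the following holds with probability at least $1-\varepsilon_n$. For all weights, the matrix $P=[c_1p_1,\dots,c_Tp_T]$ satisfies

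$$\operatorname{cond}(P^{\mathrm T}AP)\ \ge\ \frac{T}{740\max\{\sqrt S,\ n/\sqrt\kappa\}}.$$

**Proof.** The right-hand side is $TM/(740n)$. It is below one if $M<37$ or $T<8n/M$, so assume neither holds and use Example 3.1.1. Then $T\ge4k$.

We may assume that $P^{\mathrm T}AP$ is nonsingular, with extreme eigenvalues $\alpha\le\beta$. If $V$ is the range of $P$, then $\alpha\Pi_V\preceq A^{1/2}PP^{\mathrm T}A^{1/2}\preceq\beta I$. Since $\nu_T\ge T^2\ge16S$, Proposition 2.4.1(b) gives $\operatorname{tr}(\Pi_VW)\ge T^2/2$. Part (a), Lemma 2.2.1 and (3.1) now give

$$\frac\beta\alpha\ge\frac{T^2/2}{(5T/4)(296n/M)}=\frac{TM}{740n}.\qquad∎$$

Exactly conjugate directions can be weighted to make this condition number one. With a fixed number of vectors, a fixed word length and $\kappa\ge n$, it exceeds any given constant after $O(\sqrt n)$ steps in the worst case.

## 3.4 Gibbs and over-relaxed updates

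The CD sampler is also a Gibbs sampler along its directions, and Gibbs updates preserve the target without any conjugacy. One might therefore hope to repair it by running a little longer.

**Definition 3.4.1** A *line sampler* consists of a generator and parameters $\omega_t\in[0,2]$, which may depend on $A$ and $\xi$. It starts at $x_0=0$ and, with $d_t=p_t^{\mathrm T}q_t$, sets

$$x_t=x_{t-1}+\left(\sqrt{\frac{\omega_t(2-\omega_t)}{d_t}}\;z_t-\omega_t\frac{q_t^{\mathrm T}x_{t-1}}{d_t}\right)p_t.$$

The $z_t$ are independent standard normals, independent of the seed. No move is made if $p_t=0$. The vector $x_t$ is stored exactly and free of charge, but the generator does not see it.

The choice $\omega_t=1$ is the Gibbs update, and $\omega_t>1$ is the over-relaxation of Adler (1981). The choice $\omega_t=0$ uses a product without moving. In exact arithmetic the CD directions are determined by $A$ and the starting residual, so they too are independent of the $z_t$.

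**Lemma 3.4.1** Let $h_-I\preceq H\preceq h_+I$ with $h_-\ge0$, and put $F=\sigma I+H$ with $\sigma>0$. Fix the seed. Suppose the directions of window $j$ lie in a $k$-dimensional space $V_j$, and put $\theta_j=\operatorname{tr}(\Pi_{V_j}H)$. Then $A^{1/2}x_T\sim N(0,\Sigma)$, where $\Sigma\preceq I$ and

$$\operatorname{tr}(F\Sigma)\le\sum_j\left(k\sigma+\theta_j+\frac{\min\{4h_+\theta_j,\ k(h_+-h_-)^2\}}\sigma\right).$$

**Proof.** Put $y_t=A^{1/2}x_t$, $w_t=A^{1/2}p_t/\sqrt{d_t}$ and $R_t=I-\omega_tw_tw_t^{\mathrm T}$. Then

$$y_t=R_ty_{t-1}+\sqrt{\omega_t(2-\omega_t)}\,z_tw_t,\qquad R_t^2=I-\omega_t(2-\omega_t)w_tw_t^{\mathrm T}.$$

The missing covariance $D_t=I-\operatorname{Cov}(y_t)$ therefore satisfies $D_t=R_tD_{t-1}R_t$, with $D_0=I$. Each $R_t$ is a contraction, so $0\preceq D_t\preceq I$.

Consider window $j$, and use blocks relative to $A^{1/2}V_j$ and its orthogonal complement. The product of the $R_t$ over the window has the form $R=\operatorname{diag}(Q,I)$ with $\|Q\|\le1$. If $D$ is the missing covariance on entry, the window increases $\operatorname{tr}(F\operatorname{Cov}(y_t))$ by $\operatorname{tr}[D(F-R^{\mathrm T}FR)]$. With $B=(I-Q^{\mathrm T})H_{12}$,

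$$F-R^{\mathrm T}FR=\begin{pmatrix}F_{11}-Q^{\mathrm T}F_{11}Q&B\\B^{\mathrm T}&0\end{pmatrix}\preceq\begin{pmatrix}F_{11}&B\\B^{\mathrm T}&B^{\mathrm T}F_{11}^{-1}B\end{pmatrix}.$$

The last matrix is positive semidefinite and $0\preceq D\preceq I$, so the increase is at most its trace. Since $F_{11}\succeq\sigma I$ and $\|I-Q^{\mathrm T}\|\le2$, that trace is at most

$$k\sigma+\theta_j+4\|H_{12}\|_{\mathrm F}^2/\sigma.$$

From $H^2\preceq h_+H$ we get $\|H_{12}\|_{\mathrm F}^2\le h_+\theta_j$. Also $H_{12}$ has $k$ rows and is a block of $H-\frac12(h_++h_-)I$, so $\|H_{12}\|_{\mathrm F}^2\le k(h_+-h_-)^2/4$. Sum over the windows. ∎

**Theorem 3.4.1** Let $\mathrm{TV}(A)$ be the total variation distance between $N(0,A^{-1})$ and the law of the output $x_T$ of a line sampler, averaged over its seed.

(i) If $T\le n\sqrt M/6000$, then $\mathrm{TV}(A)\ge1-O(1/n)$ for some $A\in\mathcal A_\kappa$. The implied constant is absolute.

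(ii) Fix $\kappa>1$. If $S=o(n^2)$ and $T\le(1+\rho^2/70)\,n$, then $\sup_{A\in\mathcal A_\kappa}\mathrm{TV}(A)\to1$ as $n\to\infty$.

**Proof.** Suppose $F\succeq0$ does not depend on the seed, and that for some $g>0$ we have $\operatorname{tr}(F\Sigma)\le\operatorname{tr}F-g$ with probability at least $1-\varepsilon_n$. For any centred normal $y$ with covariance at most $I$, the variance of $y^{\mathrm T}Fy$ is at most $2n\|F\|^2$. Apply Chebyshev's inequality to the event $y^{\mathrm T}Fy\ge\operatorname{tr}F-g/2$, where $y=A^{1/2}x$, under both the target and the sampler. This gives

$$\mathrm{TV}(A)\ge1-16n\|F\|^2/g^2-\varepsilon_n.\tag{3.4}$$

(i) If $\sqrt M\le3000$, then $\Sigma\preceq I$ has rank at most $T\le n/2$. Use (3.4) with $F=I$ and $g=n/2$.

Otherwise use Example 3.1.1. Put $H=W/N$, $h_-=0$, $h_+=9$ and $\sigma=\sqrt{296/M}\le1$. By (3.1) and Proposition 2.4.1(a), we have $\sum_j\theta_j\le(T+k)\sigma^2$. Also $k\le n/2$, so $T+k\le n\sqrt M/3000$. Lemma 3.4.1 gives

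$$\operatorname{tr}(F\Sigma)\le(T+k)(\sigma+\sigma^2+36\sigma)\le\frac{38\sqrt{296}}{3000}\,n<\frac n4.$$

Since $\operatorname{tr}F\ge n/2$ and $\|F\|\le10$, equation (3.4) applies with $g=n/4$.

(ii) Use Example 3.1.2 with $\gamma=66\rho^2/70$, and put $H=W/N$ and $\sigma=32$. Here $(h_+-h_-)^2\to16\gamma$. Lemma 3.4.1 and (3.2) give

$$\operatorname{tr}(F\Sigma)\le n\left(1+\frac\gamma{66}\right)\left(33-\frac\gamma2\right)+o(n)=\left(33-\frac{\gamma^2}{132}\right)n+o(n).$$

Meanwhile $\operatorname{tr}F\ge33n-o(n)$ and $\|F\|$ is bounded. For large $n$, apply (3.4) with $g=\gamma^2n/200$. ∎

# Chapter 4. Examples

The first two examples are standard constructions with their storage counted. They show how close the lower bounds are to the truth. Both are deterministic, and neither uses an initial state that depends on $A$. Let $0<\delta\le1$.

## 4.1 Keeping every product

**Proposition 4.1.1** Distortion at most $1+\delta$ is attainable on all of $\mathcal A_\kappa$ with $T=n$ and $S=O(n^2\log(n\kappa/\delta))$.

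**Proof.** Store a rounded copy $\tilde q_i$ of each product, with $\|\tilde q_i-q_i\|\le\delta/(3n)$. Choose $p_t$ to be a unit vector orthogonal to $\tilde q_1,\dots,\tilde q_{t-1}$. Since $\|q_i\|\le\kappa$, the storage is as claimed.

Use the weights $c_t=(p_t^{\mathrm T}q_t)^{-1/2}\le1$, and put $P=[c_1p_1,\dots,c_np_n]$. Then $P^{\mathrm T}AP$ has unit diagonal, and its other entries are at most $\delta/(3n)$ in magnitude. Its eigenvalues, which are those of $A^{1/2}CA^{1/2}$, lie within $\delta/3$ of one. Their ratio is at most $1+\delta$. ∎

For $1<\Delta_0<K$, Corollary 3.2.1 is thus sharp up to a factor $\log n$.

## 4.2 Keeping three vectors

Here we apply a polynomial approximation of $A^{-1/2}$, of the kind used for sampling by Chow and Saad (2014) and Chewi et al. (2023), to each coordinate vector in turn.

**Proposition 4.2.1** Distortion at most $1+\delta$ is attainable on all of $\mathcal A_\kappa$ with

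$$T=n\ell,\qquad \ell=\left\lceil\tfrac12\sqrt\kappa\,\ln(40/\delta)\right\rceil,\qquad S=O(n\log(n\kappa/\delta)).$$

**Proof.** Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kinds. Put $y(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$ and

$$h(\lambda)=\frac2\pi\int_0^\infty\left(1-\frac{\mathsf T_\ell(y(\lambda))}{\mathsf T_\ell(y(-t^2))}\right)\frac{dt}{\lambda+t^2}.$$

The integrand is a polynomial in $\lambda$ of degree less than $\ell$, and the integral converges on $[1,\kappa]$. So $h$ is such a polynomial too. We have

$$\mathsf T_\ell(y(-t^2))\ge\mathsf T_\ell(y(0))\ge\tfrac12\rho^{-\ell}\ge\tfrac12e^{2\ell/\sqrt\kappa},\qquad \frac2\pi\int_0^\infty\frac{dt}{\lambda+t^2}=\lambda^{-1/2}.$$

Hence $|\sqrt\lambda\,h(\lambda)-1|\le\delta/20$ on $[1,\kappa]$. In particular $|h|\le2$ there, so the expansion $h(\lambda)=\sum_{j<\ell}a_j\mathsf T_j(y(\lambda))$ has $|a_j|\le4$.

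For each $i$, evaluate $h(A)e_i$ by the Chebyshev recurrence, keeping the two latest terms and the running sum. This takes $\ell-1$ products, which receive weight zero. Then submit the sum as a direction of weight one.

Round all stored entries to multiples of $\eta=\delta/(100\sqrt\kappa\,\ell^3n)$. Each rounding error has norm at most $\eta\sqrt n$. After $j$ further steps of the recurrence it has been multiplied by $\mathsf U_j(y(A))$, whose norm is at most $j+1$. Each term is therefore in error by at most $\ell^2\eta\sqrt n$, and each sum by at most $5\ell^3\eta\sqrt n$. The matrix $P$ of the $n$ sums satisfies

$$\|A^{1/2}P-I\|\le\frac\delta{20}+5\sqrt\kappa\,\ell^3\eta n=\frac\delta{10}.$$

Thus $\Delta\le(1+\delta/10)^2/(1-\delta/10)^2\le1+\delta$. Stored entries have magnitude $O(\ell)$, so each needs $O(\log(\ell/\eta))=O(\log(n\kappa/\delta))$ bits. ∎

**Corollary 4.2.1** There is an absolute constant $c_0$ with the following property. If

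$$c_0\,n\log(n\kappa)\le S\le n^2/\kappa,$$

then the least number of steps in which an $S$-bit generator attains $\Delta\le2$, with probability at least $\frac12$ on every $A\in\mathcal A_\kappa$, is $\Theta(n\sqrt\kappa)$.

**Proof.** In this range $M=\sqrt\kappa$, and $\varepsilon_n<\frac12$. Combine Theorem 3.2.1 with Proposition 4.2.1 for $\delta=1$. ∎

## 4.3 The bound in double precision

The constants in Chapter 3 were not optimized, and (3.3) gives better numbers when used directly. Fox's implementation holds five vectors, and his preconditioner adds a sixth. With 64-bit words we may take $S=400n$ and $T=n$.

Choose $m=k$, so that $\mu=8k$. Define $\mathcal G$ by the singular value bounds of (F2) with $t=4$, together with $\operatorname{tr}W\ge n(N-2\sqrt N)$, which is (F4) with $x=n$. Proposition 2.4.1 then supplies matrices with the following properties, for any generator of this size. The entries are evaluations of the bound, not experimental results.

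| $n$ | $k$ | $\operatorname{cond}(A)$ at most | $\Delta$ at least |
|---|---|---|---|
| $10^6$ | $2\times10^4$ | $1.2\times10^5$ | $6.2$ |
| $10^8$ | $2\times10^5$ | $1.2\times10^7$ | $62$ |

## 4.4 A concluding note

A sampler of the form $h(A)z$ introduces $n$ normal deviates at once and is not subject to these bounds. It reaches total variation error $\epsilon$ with $O(\sqrt\kappa\log(n/\epsilon))$ products (Chewi et al., 2023). In the range of Corollary 4.2.1, a conjugate direction method therefore pays almost as much for each direction as a polynomial method pays for a whole sample.

Three questions remain. For $n^2/\kappa\ll S\ll n^2$, I do not know whether $n^2/\sqrt S$ is the right number of products. I do not know whether $\sqrt M$ can be replaced by $M$ in Theorem 3.4.1. Finally, the hard matrices here are dense. A sparse precision matrix may fit in the stored state, so a lower bound for Gaussian Markov random fields would have to charge for computation between products as well.
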